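# The Exact Price of an Outlier in Robust Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust coreset is a weighted subset of the data that approximates a sum of losses after any total weight up to $m$ has been trimmed. Known size bounds add an outlier term to the size of a vanilla coreset, so they grow as the error $\varepsilon$ shrinks. We show that for PCA, regression and subspace embeddings, accuracy becomes free once $m$ is large. For rank-$k$ $\ell_p$ subspace approximation in any ambient dimension and $m\ge \mathrm{poly}(k/\varepsilon)$, a polynomial-time algorithm finds a robust coreset with at most $(k+1)m+k$ points. For $\varepsilon\le 1/(200(k+1)^3)$, this is exactly the worst-case optimum. More generally, every class of losses that is closed under scaling and has vanilla coresets has optimal robust size $hm+O_\varepsilon(1)$, where $h$ is an integer dimension of the class that does not depend on $\varepsilon$. When whole weighted functions are trimmed instead, we determine the sharp leading constant for $\ell_p$ subspace embeddings with $1\le p\le2$.

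## 1. Introduction

Trimming is a standard defence against contaminated data: a model is scored by the sum of its losses after the $m$ largest have been discarded. Least trimmed squares and PCA with outliers both have this form. Such objectives are expensive to optimize, which makes it useful to replace the data by a small weighted subset first.

In, Li, Woodruff and Wu (2025) gave a general reduction for this task. If a problem has total sensitivity $T$ and vanilla (outlier-free) coresets of size $Q$, they obtain robust coresets of size $O(\frac{Tm}{\varepsilon}\log\frac{Tm}{\varepsilon})+Q$. Each term has a natural explanation: potential outliers must be stored, and the rest must be summarized accurately. This does not tell us what an outlier really costs, or whether one input can force both terms at once.

**Question 1.1.** *Exactly how many coreset points does one more outlier cost? Must the vanilla size be paid on top of this cost?*

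We show that the asymptotic cost is an integer, the same for every $\varepsilon\in(0,1)$. For subspace problems the answer to the second question is no. An input that forces the full cost of $m$ outliers is so rigid that all its remaining points can be summarized by $k$ of them. Every other input leaves enough room to pay for accuracy.

### 1.1. Problem Definition

A *loss class* is a set of nonnegative functions on a query set, not all zero, that is closed under multiplication by positive scalars. An *instance* is a finite list $f_1,\dots,f_n$ from the class. For $w\in\mathbb R^n_{\ge0}$ and real $t\ge0$, let

$$L^{(t)}_w(x)=\min\Big\{\sum_i w'_if_i(x):\ 0\le w'\le w,\ \|w-w'\|_1\le t\Big\}.\tag{1}$$

We omit $t$ when it is $0$ and $w$ when it is all ones. A set in the subscript stands for its indicator vector.

**Coresets** For an integer $m\ge0$, a vector $w$ is an *$(\varepsilon,m)$-coreset* if $|L_w^{(t)}(x)-L^{(t)}(x)|\le\varepsilon L^{(t)}(x)$ for all $x$ and all $t\in[0,m]$. Its size is $|\mathrm{supp}\,w|$. Let $N(m,\varepsilon)$ be the least size that suffices for every instance, and let $Q(\varepsilon)=N(0,\varepsilon)$.

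This is the usual definition in robust clustering (Huang et al., 2025). In et al. (2025) call it the *partial removal model* and ask only for integer $t$. Our upper bounds cover that variant, while our lower bounds in this model use fractional $t$. Their *full removal model*, which deletes $t$ functions regardless of weight, is treated in Appendix C.

**Subspace Approximation** Fix $p\ge1$ and $1\le k<d$. The queries are the subspaces $V\subseteq\mathbb R^d$ of dimension at most $k$, and a point $a\in\mathbb R^d$ has loss $\mathrm{dist}(a,V)^p$. The case $p=2$ is PCA.

**Diagonal Dimension** An *$\eta$-diagonal of size $r$* consists of functions $f_1,\dots,f_r$ in the class and queries $x_1,\dots,x_r$ such that $f_j(x_j)>0$ and $f_i(x_j)\le\eta f_j(x_j)$ for $i\ne j$. The *diagonal dimension* $h$ is the supremum of the sizes $r$ that occur for every $\eta>0$.

### 1.2. Related Works

The closest work is In et al. (2025), whose upper bound holds in both models. They also prove a lower bound of $md/(4\varepsilon)$ for $\ell_2$ subspace embeddings under full removal. Woodruff et al. (2026, Section 7.3) revisit the upper bound to remove its logarithmic factor.

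For clustering, Huang et al. (2023) obtained size $O(m)+\mathrm{poly}(k/\varepsilon)$ and an $\Omega(m)$ lower bound. Later work made the bounds tight up to constant and logarithmic factors in several settings (Jiang & Lou, 2025; Huang et al., 2025; Huang, Li & Wu, 2026). Prabhu et al. (2026) study a different problem, in which the coreset itself is corrupted.

We borrow several tools. Peeling layers to handle outliers is due to Agarwal et al. (2008). Varadarajan & Xiao (2012) bound total sensitivity through coresets for the maximum loss; our version uses max-stability of exponentials, as in Andoni (2017). Our layers are locally maximum-volume sets (Awerbuch & Kleinberg, 2008; Mahabadi et al., 2019), analysed through an exchange inequality of the kind studied by Anari et al. (2021).

## 2. Preliminaries

**Trimmed Sums** Linear programming duality gives

$$L_w^{(t)}(x)=\sup_{\tau\ge0}\Big(\sum_iw_i\min(f_i(x),\tau)-t\tau\Big).\tag{2}$$

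We call the inner sums *clipped sums*. If all clipped sums at $x$ change by at most some amount, then so does every $L^{(t)}_w(x)$.

Write $\|v\|_w=(\sum_iw_i|v_i|^p)^{1/p}$, and let $\|v\|_{w,t}$ be the minimum of $\|v\|_{w'}$ over the vectors $w'$ in (1). This quantity is homogeneous and is monotone in $v\ge0$. By Minkowski's inequality,

$$\big|\,\|v\|_{w,t}-\|v'\|_{w,t}\big|\le\|v-v'\|_w.\tag{3}$$

**Sensitivities** The sensitivity of $f_i$ in an instance is $\sigma_i=\sup_{x:L(x)>0}f_i(x)/L(x)$.

**Vanilla Coresets** Subspace approximation has $Q(\varepsilon)\le(2k/\varepsilon)^{O_p(1)}$, independently of $d$. See Cohen et al. (2017) for $p=2$ and Lin et al. (2026) for other $p$.

**Uniform Convergence** A class of functions from $[n]$ to $[0,1]$ *$\gamma$-shatters* a set $I$ if there are levels $\rho_i$ with the following property: for every $S\subseteq I$, some function is *high* (at least $\rho_i+\gamma$) on $S$ and *low* (at most $\rho_i-\gamma$) on $I\setminus S$.

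Alon et al. (1997) prove the following, for absolute constants $0<c\le\frac12$ and $C\ge1$. Suppose that every $c\eta$-shattered set has size at most $\Delta$, where $\Delta\ge1$ and $\eta\in(0,1)$. Then any number $K\ge C\eta^{-2}\Delta\log_2^2(2\Delta/\eta)$ of i.i.d. samples estimates the means of all the functions to within $\eta$, with probability at least $0.999$.

## 3. Our Results and Technical Overview

**Theorem 3.1** (Theorems 5.1 and B.2 combined)**.** *For rank-$k$ $\ell_p$ subspace approximation there is a threshold $m_0=(2k/\varepsilon)^{O_p(1)}$ such that*

$$N(m,\varepsilon)\le(k+1)m+k\qquad\text{for all }m\ge m_0.$$

*Equality holds if also $\varepsilon\le1/(200(k+1)^3)$.*

For every $\varepsilon<1$, at least $(k+1)m$ points are necessary (Theorem B.1). Above the threshold, therefore, improving the error from $0.99$ to $\varepsilon$ costs at most $k$ points in the worst case.

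Some threshold is unavoidable, since $N(m,\varepsilon)\ge Q(\varepsilon)$. For $1\le p<2$ and $k\gtrsim\log(1/\varepsilon)$, the bound $Q(\varepsilon)=\tilde\Omega(k/\varepsilon^2)$ of Li et al. (2021) forces $m_0=\tilde\Omega(\varepsilon^{-2})$. Our polynomial has a much larger degree, and we do not determine the best one.

**Theorem 3.2** (Informal statement of Theorem 4.1)**.** *Every loss class with vanilla coresets has finite diagonal dimension $h$, and $N(m,\varepsilon)=hm+O(1)$. The additive term depends only on the class and on $\varepsilon$.*

No sensitivity assumption is needed here. Total sensitivity reappears under full removal, where the cost per outlier lies between $\frac{1+\varepsilon}{2\varepsilon}h$ and $\frac{1+\varepsilon}{2\varepsilon}T$ (Theorem C.1).

### 3.1. Technical Overview

Every instance contains $h$ functions that dominate the others up to a fixed factor. We peel off $m$ such layers. A query that trims a function outside the layers must leave a whole layer untouched. Consequently the remainder has total loss $O(L^{(m)})$, and a sample of size $K$ independent of $m$ represents it. This gives size $hm+K$.

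To eliminate $K$, consider a subspace at which some point in the last few layers has a noticeable loss. Every earlier layer then contains a point with noticeable loss. This nearly exhausts the trimming budget, so most layers contain exactly one such point. A pigeonhole argument reverses the quantifiers: a *single* random layer has at most one such point for *all* these subspaces. An exchange inequality then shows that, on the later points, each of these distance vectors is close to a multiple of one of $k+1$ fixed vectors.

There are now two cases. If these vectors have large, separate peaks, we keep the peaks and preserve the rest through $k+1$ linear equations. Otherwise the last layers can be compressed, which frees at least $K$ places for the sample.

## 4. Coreset Construction for General Losses

**Theorem 4.1.** *Suppose that a loss class has $Q(\varepsilon)<\infty$ for all $\varepsilon>0$. Then $h<\infty$, and for every $\varepsilon\in(0,1)$ there is a finite $K(\varepsilon)$ such that*

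$$hm\le N(m,\varepsilon)\le hm+K(\varepsilon)\qquad\text{for all }m.$$

A subset $B$ of an instance is *$D$-dominating* if $f_i(x)\le D\max_{b\in B}f_b(x)$ for all $i$ and $x$. An empty maximum is $0$.

**Lemma 4.2.** *We have $h\le Q(1/2)$. There is $D\ge1$ such that every instance has a $D$-dominating set of size at most $h$.*

*Proof.* Take an $\eta$-diagonal of size $r$ with $\eta<1/(6r)$, and a vanilla $\frac12$-coreset $w$ of it. Query $x_i$ shows that $w_i\le3$. If $w_j=0$, then $L_w(x_j)\le3r\eta f_j(x_j)<L(x_j)/2$, which is impossible. Hence $r\le Q(1/2)$.

Now choose $\eta<1$ for which no $\eta$-diagonal of size $h+1$ exists, and put $D=\eta^{-h-1}$. Select indices greedily. If $b_1,\dots,b_{j-1}$ fail to dominate at some query $x_j$, let $b_j$ maximize $f_i(x_j)$ over $i$. Suppose that this continues for $h+1$ steps, and set $\tilde f_j=\eta^jf_{b_j}$. The ratio $\tilde f_i(x_j)/\tilde f_j(x_j)$ is at most $\eta^{i-j}$ for $i>j$, and at most $\eta^{i-j}/D$ for $i<j$. Both bounds are at most $\eta$, a contradiction. $\square$

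To *peel* an instance, repeatedly remove such a dominating set from what remains. Denote the layers by $B_1,B_2,\dots$, and the remainder after $l$ layers by $R_l$.

**Lemma 4.3.** *For $l\le m$ and every $x$, we have $L^{(m-l)}_{R_l}(x)\le D\,L^{(m)}(x)$.*

*Proof.* Let $O$ be the set trimmed in $L^{(m)}(x)$, and let $e=|O\cap R_l|-(m-l)$. If $e\le0$, the claim is immediate. Otherwise $|O\setminus R_l|\le l-e$, so $e$ of the layers avoid $O$. Restore $e$ members of $O\cap R_l$, and charge each to the largest function in a different one of these layers. $\square$

The next lemma shows that vanilla coresets control the sampling error of clipped sums.

**Lemma 4.4.** *Let $\pi$ be a positive probability vector with $f_i(x)/\pi_i\le U(x)$ for all $i$ and $x$. Draw $K\ge K_0(\eta)$ indices independently from $\pi$, giving each draw of $i$ weight $1/(K\pi_i)$. With probability at least $0.999$, every clipped sum at every $x$ is preserved to within $\eta U(x)$. Here $K_0(\eta)=\lceil C\eta^{-2}\Delta\log_2^2(2\Delta/\eta)\rceil$ with $\Delta=1+2Q(c\eta/2)/(c\eta)$.*

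*Proof.* Queries with $U(x)=0$ are trivial. For the others let $\bar f_i(x)=f_i(x)/(\pi_iU(x))\in[0,1]$. By uniform convergence, it suffices to show that the functions $i\mapsto\min(\bar f_i(x),\lambda/\pi_i)$, indexed by $x$ and $\lambda\ge0$, do not $\gamma$-shatter more than $\Delta$ indices, where $\gamma=c\eta$.

Let $I$ be shattered, and let $i^*\in I$ maximize $\pi_i(\rho_i+\gamma)$. A function that is high at $i^*$ has $\lambda/\pi_i\ge\rho_i+\gamma$ throughout $I$, so its low values are not caused by clipping. Hence the unclipped functions $i\mapsto\bar f_i(x)$ shatter $I'=I\setminus\{i^*\}$.

Let $w$ be a vanilla $\frac\gamma2$-coreset of $(f_i/\pi_i)_{i\in I'}$ whose support $S$ has size at most $Q(\gamma/2)$. Choose $x$ low on $S$ and high on $I'\setminus S$, and choose $y$ with the opposite pattern. Then $\sum_iw_i\bar f_i(x)\le\sum_iw_i\bar f_i(y)$. Each side is within $\gamma|I'|/2$ of its unweighted version, so

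$$\gamma|I'|\ \ge\ \sum_{i\in I'}\big(\bar f_i(x)-\bar f_i(y)\big)\ \ge\ 2\gamma(|I'|-|S|)-|S|.$$

Thus $|I'|\le2|S|/\gamma$. $\square$

**Lemma 4.5.** *Every instance satisfies $\sum_i\sigma_i\le hD$. For $\xi\in(0,1)$, it has a weight vector of size at most $K(\xi):=K_0(\xi/(4hD^2))$ that preserves every clipped sum at every $x$ to within $\xi L(x)/D$. Such a vector can be found with probability at least $0.998$ by computing $O(n\log 2n)$ dominating sets.*

*Proof.* Draw independent standard exponentials $E_i$, and compute a dominating set of the functions $f_i/E_i$. Let $q_i$ be the probability that it contains $i$, so $\sum_i q_i\le h$. For any fixed $x$, the set must contain $i$ when $f_i(x)/E_i>D\max_{j\ne i}f_j(x)/E_j$. This event has probability

$$\frac{f_i(x)/D}{f_i(x)/D+L(x)-f_i(x)}\ge\frac{f_i(x)}{D\,L(x)}.$$

Hence $q_i\ge\sigma_i/D$, which proves the first claim.

Repeat the experiment $O(n\log 2n)$ times, and let $\hat q_i$ be the observed frequencies. By a Chernoff bound, $\hat q_i+1/n\ge q_i/2$ for all $i$ with probability at least $0.999$. The numbers $\hat q_i+1/n$ sum to at most $2h$, so normalizing them gives $\pi_i\ge\sigma_i/(4hD)$. Apply Lemma 4.4 with $U=4hD\,L$. $\square$

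*Proof of Theorem 4.1.* Keep $B_1,\dots,B_m$ with unit weights, and apply Lemma 4.5 to $R_m$ with $\xi=\varepsilon$. By (2) and Lemma 4.3, the error at any $t\le m$ is at most $\varepsilon L_{R_m}(x)/D\le\varepsilon L^{(m)}(x)\le\varepsilon L^{(t)}(x)$. The lower bound is Theorem B.1. $\square$

## 5. Coreset Construction for Subspace Approximation

**Theorem 5.1.** *Fix $p\ge1$. For $\varepsilon\in(0,1)$ there is $m_0=(2k/\varepsilon)^{O_p(1)}$ with the following property. Given $a_1,\dots,a_n\in\mathbb R^d$ and $m\ge m_0$, Algorithm 1 returns a vector of size at most $(k+1)m+k$ that is an $(\varepsilon,m)$-coreset with probability at least $0.99$. It uses $\mathrm{poly}(n,d)$ operations on real numbers.*

Put $h=k+1$ and $\phi_i=\phi_i(V)=\mathrm{dist}(a_i,V)$. The geometry enters through the following lemma, proved in Appendix A.

**Lemma 5.2.** *In any nonempty list of nonzero points, one can find in polynomial time a subset $B$ with $1\le|B|\le h$ and coefficients $g_b(i)\in[0,2]$, for $b\in B$ and $i\notin B$, such that for every query $V$,*

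$$|\phi_i-g_b(i)\phi_b|\le\sum_{b'\in B\setminus\{b\}}g_{b'}(i)\phi_{b'}.\tag{4}$$

In particular $\phi_i\le2h\max_{b\in B}\phi_b$. We use these sets as layers, so Lemmas 4.3 and 4.5 hold with $D=(2h)^p$.

**Parameters** Let $\xi=\varepsilon/(10p)$ and $K=K(\xi)$. Choose the least positive integer $s$ such that

$$s\ge hJ+K,\qquad\text{where}\quad\delta=\frac{\xi}{5h^2s},\quad J=2\Big\lceil\log_{1+\xi}\frac{3h}{\delta}\Big\rceil+3.$$

Since $J$ grows logarithmically in $s$, we have $s=(2k/\varepsilon)^{O_p(1)}$. Put

$$\theta=\delta/(8h),\qquad\kappa=\lceil\theta^{-p}\rceil+s,\qquad m_0=1000h\kappa.$$

The first $\ell=m-s$ layers are called *early*. Write $R=R_\ell$ and $Z=R_m$.

**Private Points** Fix an early layer $B$ with its coefficients. For $b\in B$, let $O_b$ consist of $s$ points of $R$ with the largest values of $g_b$. Define

$$o_b=\min_{i\in O_b}g_b(i),\qquad r_b=\|g_b\|_{R\setminus O_b},\qquad\bar r_b=\max(o_b,r_b).$$

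A point $i\in R$ is *private to $b$* if $g_b(i)\ge3h\bar r_b$ and $i\notin O_{b'}$ for all $b'\ne b$.

---

**Algorithm 1** Coreset

1. Discard zero points. If at most $hm$ points remain, return them with unit weights.
2. Peel $m$ layers by Lemma 5.2. Give unit weights to the early layers.
3. Choose an early layer $B$ uniformly at random.
4. If every $b\in B$ has a private point, weight $R$ by Algorithm 2. Otherwise weight $R$ by Algorithm 3.

---

**Algorithm 2** Collapse

1. Give unit weights to $O=\bigcup_{b\in B}O_b$. Let $v_i=(g_b(i)^p)_{b\in B}$.
2. By Carathéodory's theorem, find $y\ge0$ on $R\setminus O$ such that $\sum_iy_iv_i=\sum_{i\in R\setminus O}v_i$ and the $v_i$ with $y_i>0$ are linearly independent.
3. If $|O|+|\mathrm{supp}\,y|=hs+h$, choose any $b$ and a point $i^*\in O_b$ with $g_b(i^*)=o_b$. Raise $y_{i^*}$ from zero, adjusting the other nonzero entries to keep $\sum_iy_iv_i$ fixed, until one of them vanishes.
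4. Add $y$ to the weights.

---

**Algorithm 3** Merge

1. If $\max_br_b\ge1$, let $b^*$ attain this maximum. Otherwise let $b^*$ be any member of $B$ without a private point. Give unit weights to $O=\bigcup_{b\ne b^*}O_b$.
2. Put $c_{b^*}=\min(1,r_{b^*})$, and $c_b=\max_{i\in R\setminus O_b}g_b(i)$ for $b\ne b^*$.
3. Let $\hat g_b(i)=0$ if $g_b(i)\le\delta c_b$. Otherwise let $\hat g_b(i)$ be $g_b(i)$ rounded down to an integer power of $1+\xi$.
4. Reweight $M=R\setminus(O\cup Z)$ so that, for every $b$, each level set of $\hat g_b$ in $M$ keeps its total weight. Use a basic nonnegative solution of these equations.
5. Replace $Z\setminus O$ by the sample of Lemma 4.5.

---

### 5.1. Analysis of Algorithm 1

Assume that more than $hm$ nonzero points remain. Then all layers are nonempty and $|R|>hs$. For a query $V$, put

$$\nu=L^{(m)}(V)^{1/p},\qquad\omega=\max_{i\in R}\phi_i.$$

By domination, every early layer contains a point with $\phi_i\ge\omega/(2h)$.

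**Definition 5.3.** *A query is* active *if $\omega>\delta\nu$. An early layer is* good *if, at every active query, at most one of its points has $\phi_i>\delta\nu$.*

**Lemma 5.4.** *All but at most $4h\kappa$ early layers are good.*

*Proof.* Call a point *large* at $V$ if $\phi_i>\theta\nu$. At most $m+\lceil\theta^{-p}\rceil=\ell+\kappa$ points are large. Call a layer *clean* for $V$ if it has exactly one large point. If $V$ is active, every early layer has a large point, so at most $\kappa$ early layers are not clean.

Let $l_0=(h+1)\kappa+1$. Two active queries are *linked* if one of the first $l_0$ layers is clean for both, with the same large point. Every active query is linked to itself. Any $h+1$ active queries have a common clean layer among the first $l_0$. That layer has at most $h$ points, so two of the queries are linked.

For each early layer that is not good, choose an active query witnessing this. Scan these finitely many queries in increasing order of $\nu/\omega$, and select a query if it is linked to none selected so far. At most $h$ are selected.

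Consider a witness $V$. It is linked, through a layer with large point $b$, to a selected query $W$ that is no later in the order. Divide $\phi$ and $\nu$ at each of the two queries by its own $\omega$. With this normalization, $\nu(W)\le\nu(V)<1/\delta$. By (4), every point $i$ that remains after the linking layer satisfies

$$|\phi_i-g_b(i)\phi_b|\le2h\theta\,\nu(V)=\tfrac14\delta\nu(V)<\tfrac14$$

at both queries. Taking maxima over $i\in R$ shows that $\phi_b\max_{i\in R}g_b(i)\in[\frac34,\frac54]$ at both. Hence $\phi_b(V)\le2\phi_b(W)$, and so

$$\phi_i(V)\le2\phi_i(W)+\tfrac34\delta\nu(V)$$

for every point $i$ after the linking layer. If $i$ is not large at $W$, the right side is at most $(2\theta+\frac34\delta)\nu(V)\le\delta\nu(V)$.

The layer witnessed by $V$ is therefore among the first $l_0$, or is not clean for $W$. There are at most $l_0+h\kappa\le4h\kappa$ such layers in total. $\square$

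From now on, assume that the chosen layer $B$ is good. By (4), every active query has a *leader* $b\in B$ such that

$$|\phi_i-g_b(i)\phi_b|\le\delta\nu\sum_{b'\ne b}g_{b'}(i)\le2h\delta\nu\qquad(i\in R).\tag{5}$$

**Lemma 5.5.** *If Algorithm 2 is used, the output $w$ has size at most $hm+h-1$. Moreover, $\big|\|\phi\|_{w,t}-\|\phi\|_{\mathbf 1,t}\big|\le2\xi\nu$ for all $V$ and all $t\le m$.*

*Proof.* Suppose that Step 3 is executed. Then $|B|=h$, the sets $O_b$ are disjoint, and the $v_i$ with $y_i>0$ form a basis of $\mathbb R^h$. We have $o_b>0$, since otherwise coordinate $b$ would vanish on the whole basis. So $v_{i^*}$ is nonnegative and nonzero, and it has a positive coefficient in this nonnegative basis. Step 3 therefore removes one point from the support, and it adds none because $i^*\in O$. The size is at most $h\ell+hs+h-1$ in every case.

Regard the weight $y_{i^*}$ as belonging to a separate copy of $i^*$. The input and the output then consist of the same unit-weight points, namely the early layers and $O$, together with a *residual* weight vector $z$. For the input $z$ is the indicator of $R\setminus O$, and for the output $z=y$. For every $b\in B$, the norm $\|g_b\|_z$ is the same for both and is at most $r_b$. Also $g_b\le o_b$ on both residual supports.

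Fix $V$, and let $\mu=\max_b\bar r_b\phi_b$. Let $b$ attain the maximum, and let $i$ be private to $b$. Then $g_{b'}(i)\le\bar r_{b'}$ for $b'\ne b$, so (4) gives $3h\mu\le g_b(i)\phi_b\le\omega+(h-1)\mu$. Thus

$$\mu\le\omega/(2h).\tag{6}$$

By (3), it suffices to find a vector $\psi$ that is within $\xi\nu$ of $\phi$ under both weightings and has equal trimmed norms under the two.

If $V$ is inactive, let $\psi$ equal $\phi$ on the unit-weight points and $0$ on the residuals. The trimmed norms agree, and the distance is $\|\phi\|_z\le\sum_br_b\phi_b\le h\mu\le\delta\nu$.

If $V$ is active with leader $b$, let $\psi=\phi$ on the early layers and $\psi_i=g_b(i)\phi_b$ elsewhere. The existence of private points forces $r_{b'}\le2/(3h)$ for all $b'$. By (5), the distance is at most

$$2h\delta\nu\cdot hs+\delta\nu\sum_{b'}r_{b'}\le\xi\nu.$$

Every residual point has $\psi_i\le o_b\phi_b$. On the other hand, $m$ unit-weight points have $\psi_i\ge o_b\phi_b$: the $s$ points of $O_b$ and, by (6), one point in each early layer. So the optimal trimming of $\psi$ can be done within the unit-weight points, identically for both weightings. The residuals contribute the same amount $\phi_b^p\|g_b\|_z^p$, and the trimmed norms agree. $\square$

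**Lemma 5.6.** *If Algorithm 3 is used, the output has size at most $hm$. Let $w^0$ be the weights before Step 5, with unit weights on $Z\setminus O$. Then $\big|\|\phi\|_{w^0,t}-\|\phi\|_{\mathbf 1,t}\big|\le4\xi\|\phi\|_{\mathbf 1,t}$ for all $V$ and all $t\le m$.*

*Proof.* If $r_b\ge1$, then $b$ has no private point, because $g_b\le2$. So in either branch of Step 1, $b^*$ has no private point and $r_b\le\max(1,r_{b^*})$ for all $b$.

We first count the equations in Step 4. Let $i\in M$. For $b\ne b^*$ we have $g_b(i)\le c_b$. For $b=b^*$ we have $g_b(i)<3h\bar r_b$, and there are two possibilities:

- If $g_b(i)\le3hr_b$, then $g_b(i)\le3hc_b$, since also $g_b(i)\le2$.
- If $g_b(i)>3hr_b$, then $i\in O_b$, so $o_b\le g_b(i)<3ho_b$.

For each $b$, the values not rounded to zero thus lie in at most two intervals, each with endpoint ratio at most $3h/\delta$. Hence $\hat g_b$ takes at most $J$ values on $M$, including zero. A basic solution has at most $hJ$ nonzero entries, so the size is at most

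$$h\ell+(h-1)s+hJ+K\le hm.$$

Next we show that the leader $b$ of an active query satisfies

$$c_b\phi_b\le3h\nu.\tag{7}$$

Lemma 4.3 gives $\|\phi\|_{R,s}\le2h\nu$. If $b\ne b^*$, then $s+1$ points of $R$ have $g_b(i)\ge c_b$. One of them has $\phi_i\le2h\nu$, and (5) gives (7). If $b=b^*$, then (3) and (5) give

$$r_b\phi_b=\|\phi_bg_b\|_{R,s}\le2h\nu+\delta\nu\sum_{b'}(r_{b'}+2s)\le(2h+3hs\delta)\,\nu\max(1,r_b).$$

Dividing by $\max(1,r_b)$ gives (7).

Define $\psi=\phi$ outside $M$. On $M$, let $\psi=0$ if $V$ is inactive, and let $\psi_i=\hat g_b(i)\phi_b$ if $V$ is active with leader $b$. By (5) and (7),

$$\psi_i-5h\delta\nu\le\phi_i\le(1+\xi)\psi_i+5h\delta\nu\qquad(i\in M).$$

Step 4 preserves the total weight at each value of $\psi$. So $A=\|\psi\|_{z,t}$ is the same for $z=\mathbf 1$ and $z=w^0$, and both give $M$ total weight $|M|\le hs$. Since $5h\delta\cdot hs=\xi$, both satisfy

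$$A-\xi\nu\le\|\phi\|_{z,t}\le(1+\xi)A+\xi\nu.$$

The two trimmed norms differ by at most $\xi A+2\xi\nu$. Finally, $\nu\le\|\phi\|_{\mathbf 1,t}$ and $A\le(1+\xi)\|\phi\|_{\mathbf 1,t}$. $\square$

*Proof of Theorem 5.1.* Since $\ell\ge999h\kappa$, the layer $B$ is good with probability at least $0.995$. The sampling step, if used, succeeds with probability at least $0.998$. By (2) and Lemma 4.3, it changes each trimmed loss by at most $\xi L_Z(V)/D\le\xi L^{(m)}(V)$. Lemmas 5.5 and 5.6 now give the size bound and

$$\big((1-4\xi)^p-\xi\big)L^{(t)}(V)\le L_w^{(t)}(V)\le\big((1+4\xi)^p+\xi\big)L^{(t)}(V).$$

Both factors lie in $[1-\varepsilon,1+\varepsilon]$. The algorithm consists of sorting, Gaussian elimination, sampling, and polynomially many calls to Lemma 5.2. Its parameters satisfy $K,J,s\le m\le n$. $\square$

## 6. Applications

In this section $m\ge m_0$. Exact optimality refers to $\varepsilon\le1/(200h^3)$.

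**Subspace Embedding** Take $k=d-1$ and $V=x^\perp$, so that $\mathrm{dist}(a,V)=|\langle a,x\rangle|/\|x\|_2$. For every $p\ge1$, the optimal robust $\ell_p$ subspace embedding has exactly $d(m+1)-1$ rows in the worst case. An outlier costs $d$ rows even for $p>2$, where the total sensitivity can be of order $d^{p/2}$.

**Robust Regression** For the losses $|\langle a_i,x\rangle-b_i|^p$ with $x\in\mathbb R^d$, apply the preceding bound to the rows $(a_i,b_i)$. This gives size $(d+1)m+d$. If $x_1,\dots,x_{d+1}$ are affinely independent, the vectors $(x_j,-1)$ form a basis, so every nonnegative vector of losses at these queries is attained by some row. By Theorem B.2 with $h=d+1$, the size is exactly optimal.

**Robust PCA** For $p=2$, the optimal size is $(k+1)m+k$ in every ambient dimension $d>k$.

## A. Proof of Lemma 5.2

Write $\mathrm{vol}$ for the volume of the parallelepiped spanned by a list of vectors. Given $a_0,\dots,a_{k+1}$, let $\mu_i$ be the volume spanned by all of them except $a_i$. We first prove that, whenever $\dim V\le k$,

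$$\mu_0\,\mathrm{dist}(a_0,V)\le\sum_{i=1}^{k+1}\mu_i\,\mathrm{dist}(a_i,V).\tag{8}$$

By enlarging the ambient space and using continuity, we may assume that the vectors are independent. Let $Y$ be their span, and let $u_0,\dots,u_{k+1}\in Y$ be the dual basis. Then $\mu_i=\|u_i\|_2\,\mathrm{vol}(a_0,\dots,a_{k+1})$.

Let $P$ be the orthogonal projection onto $V^\perp$. We may assume $Pa_0\ne0$. Let $e$ and $z$ be the unit vectors along $u_0$ and $Pa_0$. Since $\dim(Y\cap V^\perp)\ge2$, this intersection contains a unit vector $y\perp z$. Let $y'$ be the unit vector along $y-\langle y,e\rangle e$, or $0$ if that vector vanishes. By Bessel's inequality,

$$\langle y,y'\rangle=\sqrt{1-\langle y,e\rangle^2}\ge\langle z,e\rangle.$$

So the operator $S=ez^\top-y'y^\top$ has $\mathrm{tr}\,S\le0$. Since $y\perp z$ and $y'\perp e$, its norm is at most $1$. It also satisfies $SP=S$, and its range lies in $Y$. Therefore

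$$0\ge\mathrm{tr}\,S=\sum_{i=0}^{k+1}\langle u_i,Sa_i\rangle\ge\|u_0\|_2\|Pa_0\|_2-\sum_{i\ge1}\|u_i\|_2\|Pa_i\|_2,$$

which is (8).

Now let $r$ be the rank of the given list. Choose $B$ of size $\min(r,h)$ with positive volume, such that no single swap more than doubles the volume. Greedy selection is within a factor $h!$ of the maximum volume (Çivril & Magdon-Ismail, 2009), so at most $\log_2h!$ further swaps are needed. Put

$$g_b(i)=\mathrm{vol}(B-b+i)/\mathrm{vol}(B)\le2.$$

If $r\le h$, Cramer's rule gives $a_i=\sum_{b}\pm g_b(i)a_b$, and (4) holds because $\mathrm{dist}(\cdot,V)$ is a seminorm. If $r>h$, apply (8) to $B+i$ twice, with $a_i$ and then $a_b$ in the role of $a_0$. $\square$

## B. Lower Bounds

For a weight vector $w$ and a fixed query, arrange the function values in decreasing order along $[0,\infty)$, each on an interval whose length is its weight, and pad with zeros. This gives a nonincreasing function $q$ with $L^{(t)}_w=\int_t^\infty q$. For $t_1<t<t_2$,

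$$\frac{L_w^{(t)}-L_w^{(t_2)}}{t_2-t}\le q(t)\le\frac{L_w^{(t_1)}-L_w^{(t)}}{t-t_1}.\tag{9}$$

**Theorem B.1.** *If a loss class has finite diagonal dimension $h$, then $N(m,\varepsilon)\ge hm$ for every $\varepsilon\in(0,1)$.*

*Proof.* Let $m\ge1$ and $\Lambda>9/(1-\varepsilon)$. Take an $\eta$-diagonal of size $h$ with $\eta=1/(hm\Lambda^m)$. The instance consists of the functions $\Lambda^af_j$ for $0\le a<m$ and $j\in[h]$.

Fix $j$ and $a$, and measure losses at $x_j$ in units of $f_j(x_j)$. The functions with other indices $j$ have total loss at most $1/\Lambda$. With $v=\Lambda^a$ and $t=m-1-a$, we have

$$L^{(t)}\le2v,\qquad L^{(t+1/2)}\ge v/2,\qquad L^{(t+1)}\le2v/\Lambda.$$

For any coreset, (9) gives $(1-\varepsilon)v-8v/\Lambda\le q(t+\frac12)\le8v$. So the coreset contains a function whose value at $x_j$ lies strictly between $v/\Lambda$ and $\Lambda v$. The only such function is $\Lambda^af_j$. $\square$

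**Theorem B.2.** *Suppose that there are queries $x_1,\dots,x_h$, with $h\ge2$, such that $(f(x_1),\dots,f(x_h))$ ranges over all of $\mathbb R^h_{\ge0}$. Then $N(m,\varepsilon)\ge hm+h-1$ for all $m\ge1$ and $\varepsilon\le1/(200h^3)$.*

For subspace approximation, take the coordinate hyperplanes of a fixed copy of $\mathbb R^{k+1}$ as the queries. They also give a diagonal of size $k+1$ for every $\eta$.

*Proof.* Identify functions with their loss vectors. Put $\Lambda=100h$, $\beta=1/(16h^2)$ and $\gamma=1/(16h)$. For each $j\in[h]$, the instance contains

$$\text{the chain }\Lambda e_j,\dots,\Lambda^{m-1}e_j,\qquad u_j=\mathbf 1+\beta e_j,\qquad z_j=(j/h)\,e_j.$$

Let $w$ be a coreset, and let $A_j$ be its total weight on chain $j$. Consider query $x_j$.

A chain value $v$ occupies an interval $(a,a+1)$ in the sorted input, and $L^{(a)}\le2v$. For $t\in[a+\gamma,a+1-\gamma]$, inequality (9) gives $|q(t)-v|\le4\varepsilon v/\gamma<v/2$. Hence $q(t)=v$. So $w$ contains the whole chain, and $A_j\ge m-1-\gamma$.

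The value $1+\beta$ occupies $(m-1,m)$, and $L^{(m-1)}\le2h$. By (9),

$$q(m-1+\gamma)\le1+\beta+4h\varepsilon/\gamma<\Lambda,\qquad q(m-\tfrac12)\ge1+\beta-8h\varepsilon>1.$$

Hence $A_j\le m-1+\gamma$ and $q(m-\frac12)=1+\beta$. In particular, $w$ contains $u_j$. Writing $W=\sum_iw(u_i)$, we obtain

$$L_w^{(m-1/2)}(x_j)=W+\beta w(u_j)-(1+\beta)\big(m-\tfrac12-A_j\big)+\tfrac jh\,w(z_j),$$

$$L^{(m-1/2)}(x_j)=h-1+\tfrac{1+\beta}2+\tfrac jh\le2h.$$

Comparing the two gives $W\le4h$.

Suppose that $w(z_j)=w(z_{j'})=0$ for some $j\ne j'$. The coreset's losses at $x_j$ and $x_{j'}$ then differ by at most $\beta W+4\gamma\le1/(2h)$, while the true losses differ by at least $1/h$. The two errors total at most $4h\varepsilon<1/(2h)$, a contradiction. So $w$ omits at most one of the $h(m+1)$ functions. $\square$

## C. Full Removal Model

Here a coreset is a multiset of weighted functions. For each integer $t\le m$, trimming deletes its $t$ members of largest weighted value. Let $N_{\mathrm{full}}(m,\varepsilon)$ be the optimal size, counted with multiplicity. Let $T$ be the supremum of $\sum_i\sigma_i$ over all instances. By Lemma 4.5, $1\le T\le hD$.

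**Theorem C.1.** *Under the hypothesis of Theorem 4.1, for fixed $\varepsilon\in(0,1)$ and $m\to\infty$,*

$$\frac{1+\varepsilon}{2\varepsilon}\,hm\le N_{\mathrm{full}}(m,\varepsilon)\le(1+o(1))\,\frac{1+\varepsilon}{2\varepsilon}\,Tm.$$

For $\ell_p$ subspace embeddings with $1\le p\le2$, sensitivities are bounded by Lewis weights, which sum to at most $d$ (Lin et al., 2026, Lemma 2.12). Thus $T\le d\le h$, and $N_{\mathrm{full}}(m,\varepsilon)\sim\frac{1+\varepsilon}{2\varepsilon}\,dm$.

*Proof.* The lower bound sharpens the argument of In et al. (2025). Take $n$ copies of each function in an $\eta$-diagonal of size $h$. Suppose that a coreset has $N_j$ members equal to $f_j$. Their total weight is at most $(1+\varepsilon)(1+h\eta)n$. Deleting the $m$ heaviest and evaluating at $x_j$ gives

$$(1-\varepsilon)(n-m)\le\big((1-m/N_j)_++h\eta\big)(1+\varepsilon)(1+h\eta)\,n.$$

As $n\to\infty$ and $\eta\to0$, this forces $N_j\ge\frac{1+\varepsilon}{2\varepsilon}m-o(1)$.

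For the upper bound, fix $0<\gamma<2\varepsilon/(1+\varepsilon)$, put $u=m/\gamma$, and discard zero functions. We adapt the reweighting of Cohen et al. (2015). For $v\in[\beta,1]^n$ with $\beta>0$, let $\sigma_i(v)$ be the sensitivities of the instance $(v_if_i)$. They are continuous in $v$. By Brouwer's theorem, the map $v_i\mapsto v_i+1/u-\sigma_i(v)$, clipped to $[\beta,1]$, has a fixed point. At this point, $\sigma_i<1/u$ implies $v_i=1$, and $\sigma_i>1/u$ implies $v_i=\beta$.

Put $H=\{i:\sigma_i\ge1/u\}$, and $p_i=u\sigma_i$ for $i\notin H$. Let $\beta\to0$ along a subsequence on which $H$ is constant and the vectors $v$ and $(p_i)$ converge. In the limit, with $F=L_v$ and $P=\sum_{i\notin H}p_i$,

$$|H|+P\le uT,\qquad v_if_i\le F/u\ \text{ for all }i,\qquad f_i\le p_iF/u\ \text{ and }\ 0<p_i\le1\ \text{ for }i\notin H.$$

Deleting any $j$ input functions therefore leaves loss at least $(1-j/u)F$. In particular, $L^{(m)}\ge(1-\gamma)F$.

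Keep $H$ with unit weights, and fix a small $\eta>0$. If $P\ge K_0(\eta)$, apply Lemma 4.4 to the other functions with $\pi_i=p_i/P$, $U=PF/u$ and $\lfloor P\rfloor$ draws. Keep the draws as separate members. Each has weight at least $1$ and weighted value at most $(1+\eta)F/u$. If $P<K_0(\eta)$, drop these functions instead; for large $m$, their sum is at most $PF/u\le\eta F$. In both cases the size is at most $uT$, and clipped sums change by at most $\eta TF$.

All weights are at least $1$, so deleting $t$ members removes at least as much as deleting weight $t$. By (2), the trimmed loss of the coreset is at most $L^{(t)}+\eta TF$.

Conversely, delete $j$ members of $H$ and at most $t-j$ draws. Let $A$ be the loss of the input without those $j$ functions, so that $A\ge L^{(t)}$ and $A\ge(1-j/u)F$. The remaining loss of the coreset is at least

$$A-\eta TF-(1+\eta)\frac{t-j}{u}F\ \ge\ \Big(1-\frac{t-j}{u-j}\Big)A-2\eta TF\ \ge\ (1-\gamma)L^{(t)}-2\eta TF.$$

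Recall that $F\le L^{(t)}/(1-\gamma)$ and $1-\gamma>\frac{1-\varepsilon}{1+\varepsilon}$. For $\eta$ small enough in terms of $\varepsilon$, $\gamma$ and $T$, multiplying all weights by one constant therefore gives a coreset. Its size is at most $Tm/\gamma$. Letting $\gamma$ tend to $2\varepsilon/(1+\varepsilon)$ completes the proof. $\square$
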